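\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Error Probabilities for the Feedback Dirty--Paper Channel\\
with Arbitrary Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Costa's channel with perfect feedback, unit noise variance and
power $P$. The interference is known non--causally to the transmitter, and
a code must work for every real interference sequence. Under an expected
energy constraint, we improve the doubly exponential error decay of Merhav
and Weissman to a tower of exponentials. At each positive rate below
capacity, its height is linear in the block length $n$ and optimal up to
$o(n)$. Under a hard energy constraint, the reliability function is the
sphere--packing exponent at all these rates. In both cases the interference
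is free. We then keep the hard constraint and allow erasures of vanishing
probability. The exponent of undetected error equals its
interference--free value if and only if the rate is at least
$\frac12\ln(1+3P/4)$. As the rate tends to zero, it tends to
$\ln(1+P)+P(2+P)/(2+2P)$, against $2P$ without interference. At the
remaining rates we give upper and lower bounds.
\end{abstract}

\noindent{\bf Index Terms:} Dirty paper, feedback, Schalkwijk--Kailath
scheme, reliability function, errors and erasures.

\section{Introduction}

The capacity of the Gaussian channel is changed neither by feedback nor by
an interference known to the transmitter \cite{Costa}. Merhav and Weissman
\cite{MW} found that, with feedback, the interference can be removed in a
stronger sense. When it has finite variance, their variant of the
Schalkwijk--Kailath scheme \cite{SK} makes exactly the same errors as the
original, so the error probability decays doubly exponentially. Related
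schemes cover channels with memory \cite{LE} and state estimation at the
receiver \cite{Xia}.

The Schalkwijk--Kailath scheme, however, is far from the most reliable
feedback code. In this work, we compare instead with the best feedback codes
for the channel without interference, and we drop all assumptions on the
interference. We find two settings in which it still costs nothing, and a
third in which it has a price below a sharp threshold rate.

The channel is $Y_t=X_t+S_t+Z_t$, $1\le t\le n$, with $\{Z_t\}$ i.i.d.\
${\cal N}(0,1)$. A code of rate $R$ has $M=\lceil e^{nR}\rceil$ messages
$w\in\{0,\ldots,M-1\}$, inputs $X_t=f_t(w,S^n,Y^{t-1})$, and a decoder that
sees only $Y^n$. \emph{Every requirement on a code must hold for each $w$
and each $S^n\in\mathbb{R}^n$}, with probabilities taken over the noise.
The \emph{clean} channel is the case $S^n=0$. The \emph{expected}
constraint is $\Ex\sum_tX_t^2\le nP$. The \emph{hard} constraint is
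$\sum_tX_t^2\le nP$ for every output sequence. Let
\[
C(p)=\tfrac12\ln(1+p),\qquad C=C(P),\qquad F(t,e)=tC(e/t),\qquad F(0,e)=0.
\]
The function $F$ is continuous, concave and homogeneous of degree one. It is
strictly increasing in both arguments when they are positive, and
$\partial F/\partial e\le\frac12$. Throughout, $0<R<C$.

Our first result strengthens that of \cite{MW} under the same type of
constraint. Define the tower $g_0=1$, $g_{j+1}=e^{g_j}$.

\begin{theorem}\label{t1}
Let $\gamma_R\in(0,1)$ solve $F(\gamma_R,P)=R$. There is a constant
$K=K(P,R)$ such that, for all large $n$, some code of rate $R$ meets the
expected constraint and has error probability at most $1/g_h$, with
$h\ge(1-\gamma_R)n-K$.
\end{theorem}

Gallager and Nakibo\u{g}lu \cite{GN}, building on Zigangirov \cite{Zig},
attained this height on the clean channel. They also proved that no code
for that channel has height above $(1-\gamma_R)n+o(n)$. Hence the
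coefficient of $n$ in Theorem \ref{t1} cannot be improved.

Under the hard constraint the decay is only exponential. Shannon's
sphere--packing exponent \cite{Sh} has the parametric form
\begin{equation}\label{sp}
R=\frac12\ln\frac{1+P\eta}{\lambda},\qquad
E_{\rm sp}(R)=\frac{P(1-\eta)}2-\frac12\ln\lambda,\qquad
\lambda=1+P\eta(1-\eta),
\end{equation}
where $R$ increases from $0$ to $C$ as $\eta$ runs over $(0,1)$. On the
clean channel with feedback, $E_{\rm sp}(R)$ is an upper bound on the error
exponent (Pinsker \cite{Pin}), and a linear scheme attains it (D'yachkov
and Pinsker \cite{DP}). With interference, the codes without feedback in
\cite{LMK} attain it above the critical rate; see also \cite{TM}.

\begin{theorem}\label{t2}
Under the hard constraint, the reliability function equals $E_{\rm sp}(R)$
for all $0<R<C$.
\end{theorem}

Now keep the hard constraint and allow the decoder to declare an erasure.
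Call $E$ achievable if there are codes of rate $R$ whose erasure probability
tends to zero and whose probability of undetected error is at most $e^{-nE}$
for all large $n$. Let $E(R)$ be the supremum of the achievable values.
Define
\[
P_R=e^{2R}-1,\qquad E_0(R)=2(P-P_R),\qquad
G(p)=\ln(1+p)+\frac{p(2+p)}{2(1+p)},
\]
\[
\Phi(r,\nu)=r+\frac P2+\frac{\nu-1-\ln\nu}2+\sqrt{\nu P(1-e^{-2r})},
\qquad r\ge0,\ \nu>0.
\]

\begin{theorem}\label{t3}
On the clean channel, the best exponent of undetected error is $E_0(R)$.
With arbitrary interference,
\begin{align}
E(R)&\ge\max\Big\{\min\{P/2,\,E_0(R)\},\ (1-R/C)\,G(P)\Big\},\label{low}\\
E(R)&\le\max_{\gamma,P_1}\ \min\Big\{2(P-P_1),\
\inf_{\nu>0}\Phi\big(F(1-\gamma,P-P_1),\nu\big)\Big\},\label{up}
\end{align}
where the maximum in (\ref{up}) is over $\gamma\in[0,1]$ and $P_1\in[0,P]$
with $F(\gamma,P_1)\ge R$. In particular:
\begin{itemize}
\item[(a)] $E(R)=E_0(R)$ for $C(3P/4)\le R<C$;
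\item[(b)] $P/2\le E(R)<E_0(R)$ for $0<R<C(3P/4)$;
\item[(c)] $E(R)\le G(P)$ for all $R$, and $\lim_{R\downarrow0}E(R)=G(P)$.
\end{itemize}
\end{theorem}

Thus Costa's principle fails for this exponent at low rates, even with
feedback. At zero rate the exponent drops from $2P$ to $G(P)$, a factor
that tends to four as $P\to\infty$. We do not determine $E(R)$ in the range
(b), although (b) and (c) confine it to an interval of length less than
$\ln(1+P)+\frac12$. The clean value $E_0(R)$ is a discrete--time form of the
exponent of Schalkwijk and Barron \cite{SB}, and serves here only as the
benchmark.

Section \ref{s2} proves Theorems \ref{t1} and \ref{t2}, and Section \ref{s3}
proves Theorem \ref{t3}. As in \cite{MW}, none of the schemes uses binning.
The source coding problem of \cite{MW} is not treated here.

\section{Further Variations on the Schalkwijk--Kailath Scheme}\label{s2}

All our schemes use the following \emph{linear stage}, of length $k$ and
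with parameters $\alpha>1$ and $0<b<1$. The receiver forms
$T_t=\sum_{i\le t}b\alpha^{1-i}Y_i$. For a target $\tau\in\mathbb{R}$, the
transmitter can compute
\[
\xi_t=\alpha^{t-1}\Big(\tau-T_{t-1}-\sum_{i=t}^kb\alpha^{1-i}S_i\Big),
\qquad 1\le t\le k+1.
\]
Whatever the inputs are,
\begin{equation}\label{rec}
\xi_{t+1}=\alpha\big(\xi_t-b(X_t+Z_t)\big),\qquad
\xi_{k+1}=\alpha^k(\tau-T_k).
\end{equation}
This is the pre--cancellation of \cite{MW}. We will need $\tau$ only modulo
$1$, as in lattice strategies for arbitrary interference \cite{ESZ}. Adding
an integer to $\tau$, the transmitter can then ensure $|\xi_1|\le\frac12$.

The \emph{standard gains} for power $p$ are $\alpha^2=1+p$ and $b=p/(1+p)$.
With these gains and $X_t=\xi_t$, we have
$\xi_{t+1}=\xi_t/\alpha-\alpha bZ_t$. If $|\xi_1|\le\frac12$, it follows that
\begin{equation}\label{var}
\Ex\xi_t^2\le p+\tfrac14\alpha^{-2(t-1)}.
\end{equation}

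\subsection{Expected Energy: A Tower of Exponentials}

In the second phase of \cite{GN}, the receiver rounds its estimate to a
grid, and the transmitter sends a strongly amplified correction when the
result is wrong. An arbitrary interference pushes the estimate off the grid,
and moving it back at that amplification would be far too expensive. We
therefore use a sequence of grids, each slightly coarser than the preceding
one. The transmitter rounds backwards in time and the receiver rounds
forwards. The difference between consecutive spacings is the margin against
the noise.

\noindent\underline{Initialization:} Let $n=k+L$ with $1\le L\le M$. Set
$M_L=M$ and $M_{j-1}=M_j+\lceil M2^{-j}\rceil$ for $j=L,\ldots,1$, so that
$M\le M_j\le3M$. Let $[x]_j$ be the multiple of $1/M_j$ nearest to $x$, with
ties rounded upwards. Put
\[
z_j=\sqrt{6g_j},\qquad a_j=18\cdot2^jMz_j.
\]
The transmitter sets $\tau_L=w/M$ and computes
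\[
\tau_{j-1}=[\tau_j-S_{k+j}/a_j]_{j-1},\qquad j=L,\ldots,1.
\]
Adding an integer to $\tau_L$ adds the same integer to every $\tau_j$.
Choose it so that the linear stage with target $\tau_0$ has
$|\xi_1|\le\frac12$.

\noindent\underline{Recursion:} In the first $k$ uses, run that stage with
$X_t=\xi_t$ and the standard gains for a power $p$ such that
$\alpha^k\ge M$. Put $\hat T_0=T_k$. For $j=1,\ldots,L$, the transmitter and
the receiver respectively form
\[
X_{k+j}=a_j(\tau_{j-1}-\hat T_{j-1}),\qquad
\hat T_j=[\hat T_{j-1}+Y_{k+j}/a_j]_j .
\]
The decoded message is $M\hat T_L \bmod M$.

\noindent\underline{Analysis:} Let
$\rho_j=\tau_{j-1}-\tau_j+S_{k+j}/a_j$, so that
$|\rho_j|\le1/(2M_{j-1})$. Since $\tau_j$ is a multiple of $1/M_j$,
\[
\hat T_j-\tau_j=[\rho_j+Z_{k+j}/a_j]_j,
\]
regardless of any earlier errors. Moreover,
\[
\frac1{2M_j}-\frac1{2M_{j-1}}\ge\frac{2^{-j}}{18M}=\frac{z_j}{a_j}.
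\]
Hence $\hat T_j=\tau_j$ when $|Z_{k+j}|<z_j$. Otherwise
$|\hat T_j-\tau_j|\le(1+|Z_{k+j}|)/M\le2|Z_{k+j}|/M$. The error probability
is therefore at most
\[
\Pr\{|Z_n|\ge z_L\}\le2e^{-3g_L}\le1/g_{L+1}.
\]

We turn to the energy, writing $c$ for absolute constants. For a standard
Gaussian $Z$,
$\Ex[Z^2;|Z|\ge z]\le e^{-z^2/3}\Ex[Z^2e^{Z^2/3}]=3^{3/2}e^{-z^2/3}$.
Thus, for $1\le j<L$,
\[
\Ex X_{k+j+1}^2\le c\,4^jg_{j+1}e^{-2g_j}=c\,4^je^{-g_j},
\]
which is summable in $j$. By (\ref{rec}) and (\ref{var}), the first $k$ uses
cost at most $kp+1/(4b)$, and
$\Ex X_{k+1}^2=a_1^2\alpha^{-2k}\Ex\xi_{k+1}^2\le c(p+1)$. So there is a
constant $K_0=K_0(P,R)$ such that the total expected energy is at most
$kp+K_0$ whenever $P/2\le p\le P/\gamma_R$.

Let $\kappa=C-P/(2+2P)>0$, and choose
\[
k=\big\lceil\gamma_Rn+(1+K_0/2)/\kappa\big\rceil,\qquad p=(nP-K_0)/k .
\]
For large $n$, this $p$ is in the stated range and $1\le L\le M$. Since
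$\partial F(t,nP)/\partial t\ge\kappa$ for $t\le n$,
\[
k\ln\alpha=F(k,nP-K_0)\ge F(\gamma_Rn,nP)+\kappa(k-\gamma_Rn)-K_0/2
\ge nR+1\ge\ln M .
\]
All requirements are met, with $h=n-k+1$. This proves Theorem \ref{t1}.
Q.E.D.

\subsection{Hard Energy: The Sphere--Packing Exponent}\label{s22}

Here we combine the linear stage with a change of gains. The result for the
clean channel is that of \cite{DP}. We give the calculation because
Section \ref{s3} needs it in the following form.

\begin{claim}\label{c1}
Let $p>0$ and $0<\eta<1$, and put
\[
\lambda=1+p\eta(1-\eta),\qquad \alpha^2=\frac{1+p\eta}{\lambda},\qquad
b=\frac{p\eta}{1+p\eta},\qquad\theta=\frac{1-\eta}2 .
\]
If $X_t=\xi_t$ and $|\xi_1|\le\frac12$, then
$\Sigma=\sum_{t=1}^{k+1}\xi_t^2$ satisfies
$\Ex e^{\theta\Sigma}\le\lambda^{k/2}e^{\theta/(4b)}$.
\end{claim}

\noindent\emph{Proof:} We have $\xi_{t+1}=\alpha(1-b)\xi_t-\alpha bZ_t$.
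The parameters satisfy $1-2\theta\alpha^2b=1/\lambda$ and
$\alpha^2(1-b)\lambda=1$. A Gaussian integral then gives
\[
\Ex\big[e^{(\theta/b)\xi_{t+1}^2}\,\big|\,Z^{t-1}\big]
=\sqrt\lambda\;e^{(\theta/b-\theta)\xi_t^2}.
\]
Iterate this identity and use $\theta/b\ge\theta$. Q.E.D.

\medskip
To send one of $N$ messages with an energy budget $B$, take the target $w/N$
modulo $1$, with $|\xi_1|\le\frac12$. Transmit $\xi_t$ until doing so would
exceed the budget, and be silent from then on. The receiver rounds $NT_k$ to
the nearest integer and reduces it modulo $N$. We call this the
\emph{truncated scheme}.

Let $\Sigma$ refer to the untruncated run with the same noise. The energy
spent is at most $\min\{\Sigma,B\}$. If $2N\sqrt B<\alpha^k$, then by
(\ref{rec}) the decision is correct on the event $\{\Sigma\le B\}$.

Now take $p=P$, $k=n$, $N=M$, $B=nP$, and any $\eta$ with $\ln\alpha>R$. For
large $n$, Claim \ref{c1} bounds the error probability by
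\[
e^{\theta/(4b)}\exp\{-n(\theta P-\tfrac12\ln\lambda)\}.
\]
By (\ref{sp}), this exponent tends to $E_{\rm sp}(R)$ as
$\ln\alpha\downarrow R$. The converse is Pinsker's bound \cite{Pin}, applied
at $S^n=0$. This proves Theorem \ref{t2}. Q.E.D.

\section{Decoding with Erasures}\label{s3}

Both schemes below follow the pattern of \cite{SB,YI}. The receiver makes a
tentative decision, and the transmitter, which knows this decision through
the feedback, confirms or rejects it. All $o(\cdot)$ terms are uniform in
$w$ and $S^n$.

\subsection{A Scheme for High Rates}

On the clean channel one pulse suffices for the confirmation. We clean the
last channel use by describing $S_n$ in advance. The description usually
consumes little energy, but it may draw on the entire budget.

Fix small $\eta,\delta>0$. Let $P_1=P_R+\delta$,
$a=\sqrt{n(P-P_1-\delta)}$ and $k=\lceil\sqrt n\rceil$.

\noindent\underline{Encoding:}
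\begin{itemize}
\item In the first $k$ uses, send $J=\lfloor S_n\rfloor\bmod n$ by the
truncated scheme, with parameters $p=1$ and $\eta$, with $N=n$, and with
budget $nP$. Let $B_0$ be the energy spent.
\item If $B_0\le\delta n$, send $w$ in the next $n-k-1$ uses, by a code of
Theorem \ref{t2} for power $P_1$. Then send $X_n=a$ if the tentative
decision is right, and $X_n=-a$ if it is wrong.
\item If $B_0>\delta n$, be silent until time $n$, and send
$X_n=-\sqrt{nP-B_0}$.
\end{itemize}

\noindent\underline{Decoding:} Let $\hat J$ be the estimate of $J$. Accept
the tentative decision if $Y_n-\hat J-a$ is within $n^{1/4}$ of a multiple
of $n$. Otherwise erase.

\noindent\underline{Analysis:} The hard constraint holds in every case.
Since $\alpha^k$ grows faster than any polynomial in $n$, the event
$\hat J\ne J$ implies $\Sigma>nP$ for large $n$. Also $B_0\le\Sigma$, and
Claim \ref{c1} gives $\Ex e^{\theta\Sigma}\le e^{o(n)}$.

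If $\hat J=J$, then $Y_n-\hat J-a$ equals, modulo $n$, the sum of
$X_n-a+Z_n$ and a number in $[0,1)$. With probability tending to one,
$\Sigma\le\delta n$, the tentative decision is right, and
$|Z_n|\le n^{1/4}-1$. So the erasure probability vanishes.

If $\hat J=J$ and $X_n=-x$ with $0\le x\le\sqrt{nP}$, acceptance requires
$|Z_n|\ge a+x-n^{1/4}-1$. The probability of undetected error is therefore
at most
\[
\Pr\{\Sigma>nP\}+e^{-2a^2+o(n)}+e^{o(n)}\,\Ex e^{-(nP-B_0)/2}.
\]
Since $\theta<\frac12$ and $B_0\le nP$, the first and third terms are both
at most $e^{-\theta nP+o(n)}$. Letting $\eta,\delta\to0$ gives
$E(R)\ge\min\{P/2,E_0(R)\}$. On the clean channel, omit the description and
put $\hat J=B_0=0$. Only the middle term remains, so $E_0(R)$ is attained.

\subsection{A Scheme for Low Rates}

Fix $\gamma\in(R/C,1)$, a power $p<P$ and an integer $d\ge2$. Send $w$ in
the first $\lceil\gamma n\rceil$ uses, by a code of Theorem \ref{t2} for
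power $P$. Group the remaining uses into $k$ vectors of dimension $d$,
leaving fewer than $d$ uses idle. Run the linear stage in each coordinate,
with the standard gains for $p$. Then (\ref{rec}) holds in $\mathbb{R}^d$,
simultaneously for all targets $\tau\in\mathbb{Z}^d$.

\noindent\underline{Encoding:}
\begin{itemize}
\item To confirm, choose $\tau$ with $\xi_1\in[-\frac12,\frac12]^d$. Send
$X_t=\xi_t$, truncated at total energy $kdP$.
\item To reject, be silent for the first
$k_0=\lceil2\ln n/\ln\alpha\rceil$ steps. Choose the $\tau$ that minimizes
$\|\xi_{k_0+1}\|$. From then on send $X_t=-\sqrt{dp}\,u_t$, where
$u_t=\xi_t/\|\xi_t\|$ (a fixed unit vector if $\xi_t=0$).
\end{itemize}

\noindent\underline{Decoding:} Accept if $T_k$ is within
$\alpha^{-k}n^{1/4}$ of $\mathbb{Z}^d$, that is, if
$\|\xi_{k+1}\|\le n^{1/4}$ for some target. Otherwise erase.

\noindent\underline{Analysis:} The hard constraint holds. Under
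confirmation, the untruncated recursion is a stable Gaussian autoregression.
Its energy per use tends to $p<P$ in probability, and its final state is
bounded in mean square. So the erasure probability vanishes.

Under rejection, every target other than the chosen one has
$\|\xi_{k_0+1}\|\ge\alpha^{k_0}/2\ge n^2/2$. If all $\|Z_t\|\le n$, then by
(\ref{rec}) these norms never decrease, for large $n$. The other targets
thus contribute only $e^{-\Omega(n^2)}$ to the probability of acceptance.

For the chosen target and $t>k_0$, write $Z_t=\zeta_tu_t+Z_t^\perp$ with
$Z_t^\perp$ orthogonal to $u_t$. Then
\[
\xi_{t+1}=\alpha\big(\|\xi_t\|+b\sqrt{dp}-b\zeta_t\big)u_t-\alpha bZ_t^\perp .
\]
Apply the Cauchy--Schwarz inequality to these two orthogonal components,
with weights $1/\alpha$ and $\sqrt b$, whose squares sum to one. Since
$\alpha\sqrt b=\sqrt p$, we obtain
\[
\|\xi_{t+1}\|\ge\|\xi_t\|+b\Delta_t,\qquad
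\Delta_t=\sqrt{dp}-\zeta_t+\sqrt p\,\|Z_t^\perp\| .
\]
The $\Delta_t$ are i.i.d., because the noise is isotropic. For any $c>0$,
the Chernoff bound gives
\[
\Pr\{\|\xi_{k+1}\|\le n^{1/4}\}\le
e^{o(n)}\big(\Ex e^{-c\sqrt d\,\Delta_t}\big)^{k-k_0}.
\]
Here $\zeta_t$ is standard Gaussian and $\|Z_t^\perp\|$ is an independent
$\chi_{d-1}$ variable. By Laplace's method,
\[
\lim_{d\to\infty}-\frac1d\ln\Ex e^{-c\sqrt d\,\Delta_t}
=c\sqrt p-\frac{c^2}2+
\min_{y>0}\Big[c\sqrt p\,y+\frac{y^2-1}2-\ln y\Big].
\]
For $c=\sqrt p\,(2+p)/(1+p)$, the minimum is at $y=1/(1+p)$, and the right
side equals $G(p)$. Letting $d\to\infty$, $p\uparrow P$ and
$\gamma\downarrow R/C$ gives $E(R)\ge(1-R/C)G(P)$. This completes the proof
of (\ref{low}).

\subsection{The Converse}

The first step limits how well a transmitter can keep the output away from
a given set. It has the flavor of the bounds for a special message in
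\cite{BNZ}. We write $\phi_\nu$ for the density of i.i.d.\
${\cal N}(0,\nu)$ variables.

\begin{claim}\label{c2}
Let $\omega$ be the density of $n$ independent centered Gaussian variables
with variances at least $Q$, and let $S^n\sim\omega$. Suppose that
$X_t=f_t(S^n,Y^{t-1})$ meets the hard constraint. If
$\omega(A)\ge e^{-nr}$, then for every $\nu>0$,
\[
\Pr\{Y^n\in A\}\ge\exp\Big\{-n\Phi\Big(r+\frac\nu{2Q},\nu\Big)\Big\}.
\]
\end{claim}

\noindent\emph{Proof:} Since $\Phi$ increases in $r$, assume
$\omega(A)=e^{-nr}$. Put $r'=r+\nu/(2Q)$. Define an auxiliary law as
follows: $Y^n\sim\omega(\cdot\,|A)$, the vector $V^n\sim\phi_\nu$ is
independent of $Y^n$, and $S^n=Y^n-V^n$. All expectations and entropies in
this proof refer to this law, with $X_t=f_t(S^n,Y^{t-1})$. Since
$\Ex(S_t^2-Y_t^2)=\nu$,
\begin{equation}\label{om}
\Ex\ln\frac{\omega(Y^n)}{\omega(S^n)}\le\frac{n\nu}{2Q}.
\end{equation}
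The auxiliary density of $(S^n,Y^n)$ is
$e^{nr}\omega(y)1_A(y)\phi_\nu(y-s)$, and the true density is
$\omega(s)\phi_1(y-s-x)$. The former is supported on $\{y\in A\}$, so the
relative entropy between them bounds $-\ln\Pr\{Y^n\in A\}$. Using
(\ref{om}),
\begin{equation}\label{kl}
-\ln\Pr\{Y^n\in A\}\le nr'-\frac n2(1+\ln\nu)+\frac12\Ex\|V^n-X^n\|^2 .
\end{equation}

It remains to show that $X^n$ cannot be strongly correlated with $V^n$. We
have $h(Y^n)=-\Ex\ln\omega(Y^n)-nr$ and $h(S^n)\le-\Ex\ln\omega(S^n)$.
Together with (\ref{om}), these give
\[
\sum_th(V_t|S^n,Y^{t-1})=h(Y^n|S^n)=h(V^n)+h(Y^n)-h(S^n)
\ge\frac n2\ln(2\pi e\nu)-nr' .
\]
Let $\hat V_t=\Ex[V_t|S^n,Y^{t-1}]$. By the Gaussian maximum entropy bound
and Jensen's inequality, $\sum_t\Ex(V_t-\hat V_t)^2\ge n\nu e^{-2r'}$.
Equivalently, $\sum_t\Ex\hat V_t^2\le n\nu(1-e^{-2r'})$. Since
$\Ex V_tX_t=\Ex\hat V_tX_t$, the Cauchy--Schwarz inequality yields
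\[
\Ex\|V^n-X^n\|^2\le n\nu+nP+2n\sqrt{\nu P(1-e^{-2r'})}.
\]
Substitute this into (\ref{kl}). Q.E.D.

\medskip
We now prove (\ref{up}). Consider codes that achieve an exponent $E>0$, and
fix $\delta\in(0,R)$. Let the message $W$ be uniform, and let $S^n$ be
independent of it, with law $\mu={\cal N}(0,nI)$. Write $\hat W$ for the
output of the decoder, and $D_w$ for the decoding region of $w$. All
estimates below are for large $n$.

\noindent\underline{Splitting the block:} Let $e_t=\sum_{i\le t}X_i^2$. Let
$\sigma$ be the first $t$ with $F(t,e_t)\ge n(R-\delta)$, or $n$ if there is
none. Let ${\cal G}$ be the event that
\[
\Big|\sum_{i\le t}X_iZ_i\Big|\le n^{2/3}\quad\mbox{and}\quad
\Big|\sum_{i\le t}(Z_i^2-1)\Big|\le n^{2/3}\qquad\mbox{for all }t\le n.
\]
Both sums are martingales of variance $O(n)$, so $\Pr\{{\cal G}\}\to1$ by
Doob's inequality. The triple
$(\sigma,\lceil e_{\sigma-1}\rceil,\lceil e_\sigma\rceil)$ takes $O(n^3)$
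values. Hence it has a value $(m,e',e'')$ for which the event
\[
H=\{\hat W=W\}\cap{\cal G}\cap
\{(\sigma,\lceil e_{\sigma-1}\rceil,\lceil e_\sigma\rceil)=(m,e',e'')\}
\]
has probability at least $n^{-4}$. Put $B=nP-e''+1$. Whenever
$\lceil e_m\rceil=e''$, the energy after time $m$ is at most $B$.

Let $p_t=e'/(m-1)$ for $t<m$, $p_m=nP$, and $p_t=B/(n-m)$ for $t>m$. Let $q$
be the product of the densities $\phi_{1+p_t}$, and define
\[
\iota_t=\ln\frac{\phi_1(Z_t)}{\phi_{1+p_t}(Y_t-S_t)}
=C(p_t)+\frac{X_t^2-p_t}{2(1+p_t)}+\frac{2X_tZ_t-p_t(Z_t^2-1)}{2(1+p_t)}.
\]
On $H$, over each of the three time intervals, the second terms sum to at
most $0$ and the third terms to at most $3n^{2/3}$. Also
$F(m-1,e')<n(R-\delta)+\frac12$ by the definition of $\sigma$. Thus, on $H$,
\begin{equation}\label{io}
\sum_{t\le m}\iota_t\le n(R-\delta/2),\qquad
\sum_{t>m}\iota_t\le F(n-m,B)+3n^{2/3}.
\end{equation}

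\noindent\underline{The size of the decoding regions:} Let $\omega=\mu*q$
and $A=\bigcup_wD_w$. By (\ref{io}),
\[
n^{-4}\le\Pr\{H\}\le e^{n(R-\delta/2)+F(n-m,B)+3n^{2/3}}\,
\frac1M\sum_w\int\mu(ds)\int_{D_w}q(y-s)\,dy .
\]
The sum equals $\omega(A)$, so $\omega(A)\ge2e^{-F(n-m,B)}$. Since
$\omega(A)\le1$, we must have $m<n$, and therefore
\begin{equation}\label{b0}
F(m,e'')\ge n(R-\delta).
\end{equation}
Some message $w$ has $\omega(D_w)\le\omega(A)/2$. For this message, any
output in $A\setminus D_w$ is an undetected error. The code works for every
interference sequence, and hence also for $S^n\sim\omega$. Claim \ref{c2},
with $Q=n$, gives
\begin{equation}\label{b1}
E\le\Phi\Big(\frac{F(n-m,B)}n+\frac\nu{2n},\ \nu\Big)
\qquad\mbox{for every }\nu>0.
\end{equation}

\noindent\underline{Confusion at time $m$:} This step follows the idea of
Burnashev's converse \cite{Bur,BNRT}. Return to $S^n\sim\mu$. For a history
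$x=(s^n,y^m)$, let $\pi_w$ be the density of $y^m$ given $w$ and $s^n$. Let
${\cal L}(x)$ be the set of messages whose trajectory along $x$ has the
triple $(m,e',e'')$ and satisfies the first inequality in (\ref{io}). On
$H$, the true message belongs to ${\cal L}(x)$. For $w\in{\cal L}(x)$,
\[
\pi_w\le\bar\pi:=e^{n(R-\delta/2)}\prod_{t\le m}\phi_{1+p_t}(y_t-s_t).
\]
Call $x$ \emph{crowded} if $\sum_{w\in{\cal L}(x)}\pi_w\ge2\bar\pi$. By
integrating $2\bar\pi/M$, we see that the event that $W\in{\cal L}(x)$ and
$x$ is not crowded has probability at most $2e^{-n\delta/2}$. For crowded
$x$ and $w\in{\cal L}(x)$,
\begin{equation}\label{cr}
\sum_{w'\in{\cal L}(x)\setminus\{w\}}\pi_{w'}\ge\pi_w .
\end{equation}

Take $w,w'\in{\cal L}(x)$, and for $t>m$ let
$d_t=f_t(w,s^n,Y^{t-1})-f_t(w',s^n,Y^{t-1})$. The hard constraint gives
$\sum_{t>m}d_t^2\le4B$ on every continuation of $x$. When $w$ is sent, the
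log--likelihood ratio of $w$ against $w'$ on the remaining outputs is
$\sum_{t>m}(d_t^2/2+d_tZ_t)$. By the exponential martingale inequality, it
exceeds $2B+n^{2/3}$ with probability at most
$\beta=\exp\{-n^{4/3}/(8B)\}$. Hence
\[
\Pr\{\hat W=w\,|\,w',x\}\ge
e^{-2B-n^{2/3}}\big[\Pr\{\hat W=w\,|\,w,x\}-\beta\big]^+ .
\]
Multiply by $\pi_{w'}/M$, sum over distinct $w,w'\in{\cal L}(x)$, use
(\ref{cr}), and integrate over the crowded histories. This gives
\[
e^{-nE}\ge e^{-2B-n^{2/3}}\big(n^{-4}-2e^{-n\delta/2}-\beta\big).
\]
Since $B\le nP+1$, the term $\beta$ decays faster than any power of $n$, and
so
\begin{equation}\label{b2}
E\le2B/n+o(1).
\end{equation}

\noindent\underline{Passing to the limit:} Choose a subsequence along which
$(m/n,e''/n)$ converges. Then let $\delta\to0$ along a sequence for which
these limits converge, say to $(\gamma,P_1)$. By continuity, (\ref{b0}),
(\ref{b1}) and (\ref{b2}) become
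\[
F(\gamma,P_1)\ge R,\qquad E\le\Phi\big(F(1-\gamma,P-P_1),\nu\big),\qquad
E\le2(P-P_1).
\]
This proves (\ref{up}). The maximum there is attained, since the objective
is upper semicontinuous on a compact set.

Every feasible pair has $C(P_1)\ge F(\gamma,P_1)\ge R$, and so $P_1\ge P_R$.
Thus $E(R)\le E_0(R)$. The derivations of (\ref{b0}) and (\ref{b2}) remain
valid when $\mu$ is the point mass at $0$, which proves the converse for the
clean channel as well.

Now $E_0(R)\le P/2$ exactly when $R\ge C(3P/4)$. So (\ref{low}) yields (a)
and the lower bound in (b). For the strict inequality in (b), take a
maximizing pair in (\ref{up}). If $P_1>P_R$, then
$E(R)\le2(P-P_1)<E_0(R)$. If $P_1=P_R$, then $\gamma=1$ by the strict
monotonicity of $F$, and $E(R)\le\Phi(0,1)=P/2<E_0(R)$.

Finally, $F(1-\gamma,P-P_1)\le C$, so
$E(R)\le\Phi(C,1/(1+P))=G(P)$. Together with (\ref{low}), this gives (c) and
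completes the proof of Theorem \ref{t3}. Q.E.D.

\medskip
\noindent Comments:
\begin{enumerate}
\item The threshold can be read from the proof. To attain $E_0(R)$, a code
must spend essentially the whole block on the message and confirm in $o(n)$
uses. Its decoding regions then have $\omega$--measure $e^{-o(n)}$. By
Claim \ref{c2}, a set this large cannot be avoided with an exponent above
$P/2$, and $2(P-P_R)=P/2$ at $P_R=3P/4$.
\item The loss in (b) is proved for codes that must work for all
interference sequences. We make no claim about a fixed interference law of
finite variance.
\item Retransmitting after each erasure turns the two schemes of this
section into variable--length codes with mean length $n(1+o(1))$ and the
same exponents. The converse concerns block codes with erasures only.
\end{enumerate}

\end{document}
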